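\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\MD}{MD}
\DeclareMathOperator{\dis}{dis}

\title{Adding Two Inequalities Simplifies Inverse Decision Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse decision theory (IDT) asks what a person's binary decisions reveal about the relative costs they assign to two kinds of error. Laidlaw and Russell proved that this tradeoff can be learned even when the person optimizes over an unknown, restricted class of decision rules. Their proof compares conditional probabilities on regions lying between decision boundaries. We give a simpler proof, which adds one optimality inequality for the true class to one for the estimated class. The sum bounds the error in the cost directly by the disagreement between rules, and the standard PAC bound finishes the argument. We obtain the full theorem, for the same estimators and with the same sample complexity. The proof also shows that only the true class needs to satisfy the monotonicity assumption, which was originally imposed on every candidate class.
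\end{abstract}

\section{Introduction}

Choices made under uncertainty carry information about preferences. An inspector who closes a bridge at the faintest sign of damage evidently considers a collapse much worse than a needless closure. Inverse decision theory (IDT) makes this inference quantitative: it estimates a number $c\in(0,1)$ that describes how the decision maker weighs false positives against false negatives.

Laidlaw and Russell \cite{LR} bounded the number of decisions needed to estimate $c$ in three settings. The decision maker may optimize over all decision rules, over a known class of rules, or over an unknown member of a family of classes. In the first two settings, the task is to locate a threshold on a line. The third is the subject of their most general and most difficult result, \cite[Theorem 4.10]{LR}, which we call the \emph{main theorem}. It says that any explanation consistent with
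\[
\tilde O\left[\left(\frac{\alpha}{\epsilon}+\frac{1}{\epsilon^2}\right)\frac{d+\log(1/\delta)}{p_c}\right]
\]
observed decisions recovers $c$ to within $\epsilon$, with probability at least $1-\delta$. Here $d$ bounds the VC-dimension, $\alpha$ measures the smoothness of the family, and $p_c$ measures how often decisions are close calls.

PAC learning theory ensures that a rule consistent with the sample rarely disagrees with the true rule. The difficulty is to conclude that their \emph{costs} are close, since the two rules may be optimal in different classes. We show that this takes a single inequality, Lemma \ref{lem:compare}, which holds for arbitrary classes and has a three-line proof.

Section \ref{sec:problem} sets up the problem and states the inequality. Section \ref{sec:results} gives the upper bounds for all three settings, ending with the main theorem (Theorem \ref{thm:main}). Section \ref{sec:discussion} compares the old and new arguments. Complete proofs are in Appendix \ref{sec:proofs}. The only result we quote without proof is the realizable PAC bound of Blumer et al.\ \cite{BEHW}, which the original proof also quotes.

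\section{Related Work}

IDT originates with Davies \cite{Davies} and Swartz et al.\ \cite{Swartz}, who used it to study medical decisions. The model, definitions, and sample complexity theorems considered here are due to Laidlaw and Russell \cite{LR}, and theirs is the only earlier proof of the main theorem that we know. We keep three of its ingredients: the reduction to PAC learning, the auxiliary cost $c\pm\epsilon/2$, and the use of smoothness at that cost. Our contribution is to replace the central part of the proof, which turns disagreement between rules into error in the cost.

Adding two optimality inequalities is a classical device in revealed preference theory. It yields the law of supply for a profit-maximizing firm \cite{Samuelson,Varian} and the monotonicity of allocations in truthful auctions \cite{Myerson}. In those arguments both choices come from one feasible set. Lemma \ref{lem:compare} applies the same device to two feasible sets, with an error term for moving between them.

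Later work on learning objectives from decisions addresses other questions. Robertson, Zhang, and Koyejo \cite{RZK} study a cooperative form of IDT that leads to active learning, whereas the learner here only observes. Fatemi et al.\ \cite{FMSM} prove tight generalization bounds for noiseless inverse optimization. Their guarantees concern predicted actions and regret with known feasible sets, whereas the main theorem recovers a parameter when the feasible set is unknown.

\section{Problem Formulation}
\label{sec:problem}

We use the model of \cite{LR}. An observation $X\in\mathcal X$ and a correct decision $Y\in\{0,1\}$ have a known joint distribution. For the inspector, $X$ is a survey of the bridge, and $Y=1$ means that the bridge is unsafe. A decision rule is a measurable map $h:\mathcal X\to\{0,1\}$, and a hypothesis class is a set of rules. Inside probabilities and expectations we abbreviate $h(X)$ to $h$. The \emph{disagreement} of two rules is
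\[
\dis(h,g)=\PP(h\ne g)=\EE|h-g|.
\]

For a loss parameter $t$, the risk of $h$ is
\[
\risk_t(h)=t\,\PP(h=1,Y=0)+(1-t)\,\PP(h=0,Y=1)=(1-t)\,\EE[Y]+\EE[(t-Y)h].
\]
Call $h\in\cH$ \emph{$t$-optimal in $\cH$} if it minimizes $\risk_t$ over $\cH$. By the last expression, this means that
\begin{equation}
\label{eq:opt}
\EE[(t-Y)(f-h)]\ge 0\qquad\text{for all } f\in\cH.
\end{equation}
Let $\opt(\cH)$ be the set of rules that are $t$-optimal in $\cH$ for some $t$.

The decision maker has a class $\cH$ and a parameter $c\in(0,1)$, and follows a $c$-optimal rule $h_c\in\cH$. We see i.i.d.\ observations $x_1,\dots,x_m$ with decisions $\hat y_i=h_c(x_i)$, and must estimate $c$. As the definitions in \cite{LR} presuppose, $\cH$ has a $t$-optimal rule for each other $t\in(0,1)$ as well. We fix one and call it $h_t$.

Our main tool compares optimal rules from two classes.

\begin{lemma}[Comparison of two classes]
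\label{lem:compare}
Let $\cH$ and $\cG$ be any hypothesis classes, with $h,h'\in\cH$ and $g,g'\in\cG$, and let $s,t\in[0,1]$. If $h'$ is $t$-optimal in $\cH$ and $g$ is $s$-optimal in $\cG$, then
\[
(s-t)\,\EE[h-h']\le\dis(h,g)+\dis(h',g').
\]
\end{lemma}

To interpret the lemma, let $s>t$ and suppose that $h$ closes many more bridges than $h'$. An inspector with cost $t$ does not find the extra closures worthwhile. An inspector with the higher cost $s$ would therefore gain by switching from $h$ to $h'$. If $g$ and $g'$ were close enough to $h$ and $h'$, that inspector would also gain by switching from $g$ to $g'$, which is impossible because $g$ is optimal.

\section{Identifiability and Sample Complexity}
\label{sec:results}

We take the three settings in order of difficulty. Throughout, $p_c>0$ and $\epsilon,\delta\in(0,1)$; the guarantees are trivial for larger $\epsilon$ or $\delta$. Theorems \ref{thm:optimal} and \ref{thm:known} are included for completeness and are not used in proving the main theorem.

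\subsection{Optimal decision maker}

Suppose first that $\cH$ contains every rule. The decision maker then thresholds the posterior probability $q(x)=\PP(Y=1\mid X=x)$ at $c$, so one close call on each side of the threshold is enough to locate it.

\begin{theorem}[Optimal decision maker; {\cite[Theorem 4.2]{LR}}]
\label{thm:optimal}
Let $\cH$ contain every rule. Suppose that $q(X)$ falls in each of $[c-\epsilon,c)$ and $(c,c+\epsilon]$ with probability at least $p_c\epsilon$, and that $m\ge\log(2/\delta)/(p_c\epsilon)$. With probability at least $1-\delta$, every $\hat c$ such that $\hat y_i=\mathbf 1\{q(x_i)\ge\hat c\}$ for all $i$ satisfies $|\hat c-c|\le\epsilon$.
\end{theorem}

\subsection{Suboptimal decision maker with known hypothesis class}

A set of rules is \emph{monotone} if any two members $h,g$ satisfy $h\le g$ everywhere or $g\le h$ everywhere. When $\opt(\cH)$ is monotone, the role of $q(x)$ is played by the cost at which the decision on $x$ switches.

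\begin{defn}[Induced posterior]
$q_\cH(x)=\sup\big(\{u\in\mathbb Q\cap(0,1):h_u(x)=1\}\cup\{0\}\big)$.
\end{defn}

Laidlaw and Russell define this quantity as the common value of $\inf(\{t:h_t(x)=0\}\cup\{1\})$ and $\sup(\{t:h_t(x)=1\}\cup\{0\})$. Our $q_\cH(x)$ is at least the first number, since $h_u(x)=1$ for every positive rational $u$ below it, and is clearly at most the second. So it equals their common value. Using rationals just makes measurability and null sets easy to handle.

\begin{lemma}[Threshold property; cf.\ {\cite[Corollary 4.6]{LR}}]
\label{lem:threshold}
Let $\opt(\cH)$ be monotone. If $0<u<t<1$, then $h_u\ge h_t$ almost surely. For each $t\in(0,1)$, almost surely $h_t=1$ when $q_\cH>t$ and $h_t=0$ when $q_\cH<t$.
\end{lemma}

\begin{theorem}[Known hypothesis class; {\cite[Theorem 4.7]{LR}}]
\label{thm:known}
Theorem \ref{thm:optimal} holds for every class $\cH$ with $\opt(\cH)$ monotone, once $q$ is replaced by $q_\cH$.
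\end{theorem}

\subsection{Suboptimal decision maker with unknown hypothesis class}

Now suppose we know only that $\cH$ belongs to a family $\HH$. For example, the inspector may consult just a few of the measurements in the survey, without our knowing which. We estimate the class and the cost together. A \emph{consistent explanation} of the sample is a triple $(\hat\cH,\hat c,\hat h)$ such that $\hat\cH\in\HH$, the rule $\hat h$ is $\hat c$-optimal in $\hat\cH$, and $\hat h(x_i)=\hat y_i$ for all $i$.

The following condition of \cite{LR} says that a class which imitates the decision maker well at cost $c$ also does so at nearby costs.

\begin{defn}[MD-smoothness]
The \emph{minimum disagreement} of a rule $h$ with a set of rules $\mathcal F$ is $\MD(h,\mathcal F)=\inf_{f\in\mathcal F}\dis(h,f)$. For $\alpha\ge0$, the pair $(h_c,\HH)$ is \emph{$\alpha$-MD-smooth} if $\opt(\cG)$ is monotone for every $\cG\in\HH$ and
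\begin{equation}
\label{eq:smooth}
\MD(h_t,\opt(\cG))\le(1+\alpha|t-c|)\,\MD(h_c,\opt(\cG))
\qquad\text{for all }\cG\in\HH,\ t\in(0,1).
\end{equation}
\end{defn}

\begin{theorem}[Main theorem: unknown hypothesis class]
\label{thm:main}
Let $h_c$ be $c$-optimal in $\cH\in\HH$, and assume the following.
\begin{enumerate}
\item[(a)] The set $\opt(\cH)$ is monotone and \eqref{eq:smooth} holds.
\item[(b)] The variable $q_\cH(X)$ falls in each of $(c-\epsilon/2,c)$ and $(c,c+\epsilon/2)$ with probability at least $p_c\epsilon/2$.
\item[(c)] The set $\bigcup_{\cG\in\HH}\opt(\cG)$ has VC-dimension at most $d$, where $d\ge1$.
\end{enumerate}
Put $r=p_c\epsilon^2/(8+2\alpha\epsilon)$ and suppose that
\begin{equation}
\label{eq:m}
m\ge\max\left\{\frac4r\log_2\frac2\delta,\ \frac{8d}{r}\log_2\frac{13}{r}\right\}.
\end{equation}
With probability at least $1-\delta$, every consistent explanation $(\hat\cH,\hat c,\hat h)$ satisfies $|\hat c-c|\le\epsilon$.
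\end{theorem}

This contains \cite[Theorem 4.10]{LR} in full. That theorem assumes $\alpha$-MD-smoothness, which gives (a). It assumes mass at least $p_c\rho$ on each of $(c-\rho,c)$ and $(c,c+\rho)$ for all $\rho\le\epsilon$, which gives (b). It bounds the VC-dimension of $\bigcup_{\cG\in\HH}\cG$, which gives (c). Finally,
\[
\frac1r=\frac1{p_c}\left(\frac{2\alpha}{\epsilon}+\frac{8}{\epsilon^2}\right),
\]
so \eqref{eq:m} is the sample complexity displayed in the introduction.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the original proof}

The proof in \cite{LR} takes $t=c+\epsilon/2$, chooses $g'\in\opt(\hat\cH)$ close to $h_t$, and forms the regions $A=\{h_c=1,h_t=0\}$ and $B=\{\hat h=1,g'=0\}$. It too starts from optimality inequalities, but it divides them by the probabilities of these regions. Three tasks result.
\begin{enumerate}
\item One must show that the conditional probability of $Y=1$ between two nested optimal rules lies between their costs, and apply this in both classes \cite[Lemma A.1]{LR}.
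\item One must prove a perturbation bound for conditional probabilities, because $\PP(Y=1\mid A)$ and $\PP(Y=1\mid B)$ have different denominators \cite[Lemma A.2]{LR}.
\item One must bound $\PP(A\triangle B)$ from above, and both $\PP(A)$ and $\PP(B)$ from below, in order to use that bound.
\end{enumerate}
Left undivided, the optimality inequalities are linear in the rules and can be added. The region $B$, the conditional probabilities, and the perturbation lemma then disappear, and both signs of $\hat c-c$ are handled by one calculation. Nothing is lost quantitatively. The original proof asks the PAC bound for disagreement at most $\min\{p_c\epsilon/(6\alpha),\,p_c\epsilon^2/36\}$, which is smaller than our $r$.

\subsection{IDT without monotonicity}

Our proof never uses monotonicity of the estimated class. For the true class, monotonicity only serves to translate (b) into the statement that the rate of positive decisions responds to the cost:
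\[
\operatorname{sgn}(t-c)\,\EE[h_c-h_t]\ge p_c\epsilon/2
\qquad\text{for } t\in\{c-\epsilon/2,\ c+\epsilon/2\}\cap(0,1).
\]
If this is assumed in place of (b), the same proof gives Theorem \ref{thm:main} with no monotonicity assumption and no need for Lemma \ref{lem:threshold}.

\subsection{Limitations and future work}

We have simplified the upper bound without improving its rate. The lower bounds of \cite{LR} are separate results, and we do not address the gap they leave in the unknown class setting. We also retain the assumptions that the distribution is known and that the decision maker optimizes exactly within some class. Since Lemma \ref{lem:compare} rests on the linearity of the risk, it may be a useful starting point for losses with several parameters.

\section{Conclusion and Societal Impact}

The main theorem of Laidlaw and Russell follows from a revealed preference inequality and the standard PAC bound. The short proof makes clear which assumptions the conclusion depends on. Those assumptions deserve scrutiny whenever an estimated cost is used to judge a real person, since the guarantee does not apply if that person's class is missing from the family.

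\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:compare}}

By \eqref{eq:opt}, both $\EE[(t-Y)(h-h')]$ and $\EE[(s-Y)(g'-g)]$ are nonnegative. Adding them to $(s-t)\,\EE[h-h']$ and using $|s-Y|\le1$ gives
\[
(s-t)\,\EE[h-h']\le\EE\big[(s-Y)\big((h-g)+(g'-h')\big)\big]\le\dis(h,g)+\dis(h',g').
\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:threshold}}

Let $u<t$. Lemma \ref{lem:compare} with $\cG=\cH$, $s=u$, $h=g=h_u$, and $h'=g'=h_t$ gives $\EE[h_u-h_t]\ge0$. By monotonicity, $h_u-h_t$ is nonnegative everywhere or nonpositive everywhere. In either case, $h_u\ge h_t$ almost surely.

Now fix $t$, and discard the countably many null sets on which this ordering fails between $t$ and a rational parameter. If $q_\cH(x)>t$, then $h_u(x)=1$ for some rational $u>t$, so $h_t(x)=1$. If $q_\cH(x)<t$, then $h_u(x)=0$ for any rational $u\in(q_\cH(x),t)$, so $h_t(x)=0$. \qed

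\subsection{Proof of Theorems \ref{thm:optimal} and \ref{thm:known}}

This is the argument of \cite{LR} in condensed form. For the Bayes rule $b=\mathbf 1\{q\ge c\}$, conditioning on $X$ gives the standard identity
\[
\risk_c(h_c)-\risk_c(b)=\EE[(c-q)(h_c-b)]=\EE\big[\,|c-q|\,|h_c-b|\,\big].
\]
If $\cH$ contains every rule, it follows that $h_c=b$ almost surely on $\{q\ne c\}$. Hence, almost surely, a sample point with $q(x_i)\in(c,c+\epsilon]$ has $\hat y_i=1$ and forces $\hat c\le c+\epsilon$. Likewise, one with $q(x_i)\in[c-\epsilon,c)$ has $\hat y_i=0$ and forces $\hat c>c-\epsilon$. Each interval is missed by the whole sample with probability at most $e^{-mp_c\epsilon}\le\delta/2$, which proves Theorem \ref{thm:optimal}.

For Theorem \ref{thm:known}, replace $q$ by $q_\cH$ and use Lemma \ref{lem:threshold} in place of the identity. \qed

\subsection{Proof of Theorem \ref{thm:main}}

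We use the following published bound. Like \cite{LR}, we take for granted the usual measurability condition of VC theory, called ``well-behaved'' in \cite{BEHW}.

\begin{theorem}[Realizable PAC bound; {\cite[Theorem 2.1]{BEHW}}]
\label{thm:pac}
Let $\mathcal F$ be a set of rules with VC-dimension at most $d$, where $d\ge1$. Let $f^*\in\mathcal F$ and $r,\delta\in(0,1)$, and draw $m$ i.i.d.\ observations, where $m$ satisfies \eqref{eq:m}. With probability at least $1-\delta$, every $f\in\mathcal F$ that agrees with $f^*$ on all $m$ observations has $\dis(f^*,f)\le r$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assumption (b) implies $p_c\epsilon\le1$, so $r<1$. By (c) and Theorem \ref{thm:pac}, with probability at least $1-\delta$ every consistent explanation $(\hat\cH,\hat c,\hat h)$ has $\dis(h_c,\hat h)\le r$.

Suppose that this event occurs and that some consistent explanation has $|\hat c-c|>\epsilon$. Let $\sigma=\operatorname{sgn}(\hat c-c)$ and $t=c+\sigma\epsilon/2$. Then $t$ lies strictly between $c$ and $\hat c$, hence in $(0,1)$, and $\sigma(\hat c-t)>\epsilon/2$. By Lemma \ref{lem:threshold}, almost surely $\sigma(h_c-h_t)$ is nonnegative and equals $1$ when $q_\cH$ is strictly between $c$ and $t$. So (b) gives $\sigma\,\EE[h_c-h_t]\ge p_c\epsilon/2$. Therefore
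\begin{align*}
\frac{p_c\epsilon^2}{4}
<(\hat c-t)\,\EE[h_c-h_t]
&\overset{\text{(i)}}{\le}\dis(h_c,\hat h)+\MD\big(h_t,\opt(\hat\cH)\big)\\
&\overset{\text{(ii)}}{\le}\Big(2+\frac{\alpha\epsilon}{2}\Big)\dis(h_c,\hat h)
\le\Big(2+\frac{\alpha\epsilon}{2}\Big)r=\frac{p_c\epsilon^2}{4}.
\end{align*}
Step (i) is Lemma \ref{lem:compare} with $h=h_c$, $h'=h_t$, $g=\hat h$, and $s=\hat c$, after taking the infimum over $g'\in\opt(\hat\cH)$. Step (ii) is \eqref{eq:smooth} together with $\MD(h_c,\opt(\hat\cH))\le\dis(h_c,\hat h)$, which holds because $\hat h\in\opt(\hat\cH)$. This contradiction proves the theorem.
\end{proof}

\end{document}
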